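\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Weighted Envy-freeness with a Fixed Subsidy Budget:\\ One Transfer Suffices for Additive Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to divide indivisible goods and a fixed sum of money among agents with additive valuations and unequal entitlements. For any number of agents and any sum, we show that everything can be distributed so that nobody has weighted envy toward a recipient of money, and any other weighted envy disappears when one item is transferred. The envious agent's own money counts in this comparison. The transfer cannot be replaced by the removal of one item, even for two agents with almost equal weights. We give a pseudo-polynomial algorithm and a fully polynomial approximation scheme. The existence result extends from money to a heterogeneous cake. If money worth at most one item may be left unspent, then removing one item suffices, and the outcome can also be fractionally Pareto efficient for the sum spent.
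\end{abstract}

\section{Introduction}

An estate often consists of indivisible items and some cash, and the heirs often have unequal shares. With enough cash, all weighted envy can be eliminated. But the amount of cash is part of the problem, and it may be too small for that.

For this situation, Aziz et al.~\cite{AHK} propose \emph{monetary envy-freeness} (MEF): money goes only to agents whom nobody envies. They show that any sum can be paid out in this way on top of a weighted envy-freeable allocation. As they point out, MEF places no limit on the envy that remains. In a separate part of their paper they study \emph{weighted envy-freeness up to one item transfer} (WEF1-T), which does limit envy. This suggests the following question.
\begin{quote}
Can every budget be paid out in an MEF manner so that the envy left \emph{after the payments} is bounded by a single item?
\end{quote}

With equal weights the answer is yes \cite{BLL}. One way to see this is to take an allocation that is both envy-freeable and envy-free up to one item \cite{BDN}, and then to distribute the money. With unequal weights, this method gives WEF1-T for two agents \cite{AHK} and for identical or binary valuations \cite{KAG}. We will see that it fails in general from three agents on. Nevertheless, the question has a positive answer for all additive valuations. We obtain it by dividing the items and the money together, without requiring the allocation to be weighted envy-freeable.

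\paragraph{Contributions}
All results concern nonnegative additive valuations and arbitrary positive weights. Table~\ref{tbl} gives an overview.
\begin{enumerate}
\item For any number of agents and any budget $d$, some outcome pays out exactly $d$ and is both MEF and WEF1-T (Theorem~\ref{thm:main}). It can be computed in pseudo-polynomial time. If a further $\varepsilon$ fraction of the item may be removed, the time is polynomial in the input size and $1/\varepsilon$, while MEF and the budget remain exact (Theorem~\ref{thm:alg}).
\item Among the notions WEF$(x,y)$ with $x,y\in[0,1]$ of \cite{CSS}, WEF1-T is the only one for which such a theorem holds (Theorem~\ref{thm:lb}).
\item The existence result also holds for indivisible goods and a cake (Theorem~\ref{thm:cake}). This is a weighted counterpart of the theorem of Bei et al.~\cite{BLL} on mixed goods.
\item Let $V$ be the largest value of an item. For every $d>0$, some outcome pays out between $d-V$ and $d$ and is MEF, weighted envy-free up to one item (WEF1), and fractionally Pareto efficient. The allowance $V$ is best possible (Theorem~\ref{thm:eff}).
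\end{enumerate}

\begin{table}[t]
\caption{Guarantees that can be combined with MEF for additive goods. Here $d$ is the budget and $V$ is the largest value of an item.}
\label{tbl}
\begin{center}\small
\begin{tabular}{llll}
Weights & Sum paid & Guarantee & Always possible?\\ \hline
equal & $d$ & WEF1 & yes \cite{BLL}\\
arbitrary & $d$ & WEF$(x,y)$, $x+y<2$ & no [Thm~\ref{thm:lb}]\\
arbitrary & $d$ & WEF1-T, ignoring money & no [Prop~\ref{prop:three}]\\
arbitrary & $d$ & WEF1-T & yes [Thm~\ref{thm:main}]\\
arbitrary & in $[d-V,d]$ & WEF1 and efficiency & yes [Thm~\ref{thm:eff}]\\ \hline
\end{tabular}
\end{center}
\end{table}

\textbf{Organization.} Sections~\ref{sec:rel} and~\ref{sec:model} cover earlier work and definitions. Section~\ref{sec:neg} contains the negative results and Section~\ref{sec:main} the main theorem. Section~\ref{sec:ext} treats cake and efficiency, and Section~\ref{sec:concl} lists open questions. The running time is analyzed in the Appendix.

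\section{Related Work}\label{sec:rel}

\subsection{Envy-freeness with money or cake}
Halpern and Shah~\cite{HS} characterized envy-freeable allocations. Brustle et al.~\cite{BDN} showed that additive goods admit an allocation that is envy-freeable and envy-free up to one item (EF1). Bei et al.~\cite{BLL} introduced envy-freeness for mixed goods (EFM), under which holders of cake are not envied and all other comparisons satisfy EF1. They proved that EFM allocations exist. Aziz, Lu, Mackenzie and Suzuki~\cite{ALMS} extended existence to goods, chores and cake. Their proof reduces cake to money, and we reuse that reduction. These results all assume equal weights.

\subsection{Unequal entitlements}
Without money, WEF1 allocations exist and can be found in polynomial time \cite{CISZ}, also when goods and chores are mixed \cite{Teh,LLTZ}. The family WEF$(x,y)$ is due to Chakraborty, Segal-Halevi and Suksompong~\cite{CSS}.

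The closest works are \cite{AHK} and its combined version by Klein Elmalem et al.~\cite{KAG}. They show that weighted envy-freeability is incompatible with WEF$(x,y)$ for $x+y<2$. They also show that it is compatible with WEF1-T for two agents, and with WEF$(0,1)$ for identical or binary valuations. Panchapakesan and Vaish~\cite{PV} extend the two-agent result to goods and chores. For three or more agents with general additive valuations and arbitrary weights, we know of no earlier result that combines MEF, for every budget, with envy bounded by a constant number of items.

\subsection{Market-based algorithms}
Our algorithm belongs to the family started by Barman, Krishnamurthy and Vaish~\cite{BKV}, which alternates price increases with transfers along alternating paths. Passing items back along a path until an agent cannot afford to continue appears in \cite{CCG,Mah}. Mahara~\cite{Mah} directs all transfers toward one newly added agent, whereas we direct them toward the agents who may receive money. The new ingredient is a rule that \emph{blocks} items too large for the remaining budget, together with the proof that blocking costs only one item (Lemma~\ref{lem:key}).

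\section{Model}\label{sec:model}
There is a set $N$ of $n$ agents and a set $M$ of $m$ items. Agent $i$ has a weight $w_i>0$, with $\sum_i w_i=1$, and an additive valuation $v_i$ with $v_i(g)\ge0$ for all $g\in M$. We write $w_{\min}=\min_i w_i$, $V=\max_{i,g}v_i(g)$ and $z^+=\max\{z,0\}$. For $A\subseteq M$, let $\hat v_i(A)=\max_{g\in A}v_i(g)$, with $\hat v_i(\emptyset)=0$.

An \emph{allocation} $X=(X_1,\dots,X_n)$ is a partition of $M$. An \emph{outcome} $(X,p)$ adds subsidies $p_i\ge0$, and it \emph{spends} $\sum_i p_i$. Agent $i$ \emph{envies} agent $j$ if
\[
\frac{v_i(X_i)+p_i}{w_i}<\frac{v_i(X_j)+p_j}{w_j}.
\]
An allocation $X$ is \emph{weighted envy-freeable} if some outcome $(X,p)$ has no envy.

\begin{definition}[Monetary envy-freeness \cite{AHK}]
An outcome is \emph{MEF} if no agent $j$ with $p_j>0$ is envied.
\end{definition}

\begin{definition}[Approximate weighted envy-freeness]
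For $x,y\ge0$, an outcome is \emph{WEF$(x,y)$} if for all $i,j\in N$,
\begin{equation}\label{eq:wef}
\frac{v_i(X_i)+p_i+y\,\hat v_i(X_j)}{w_i}\ \ge\ \frac{v_i(X_j)+p_j-x\,\hat v_i(X_j)}{w_j}.
\end{equation}
\emph{WEF1} means WEF$(1,0)$, and \emph{WEF1-T} means WEF$(1,1)$. An outcome is \emph{weakly WEF1} if each ordered pair satisfies \eqref{eq:wef} for $(x,y)=(1,0)$ or for $(x,y)=(0,1)$.
\end{definition}
For $p=0$ these are the usual notions for allocations. As in the original definition of EFM \cite{BLL}, the envious agent's own share of the divisible resource is counted.

\begin{definition}[Fractional Pareto efficiency]
An outcome is \emph{fractionally Pareto efficient} if no fractional assignment of the items, with nonnegative subsidies of the same total, makes some agent better off and no agent worse off.
\end{definition}

\begin{example}
Consider the following instance from \cite{AHK}. Two agents have weights $3/5$ and $2/5$, and value each of two identical items at $120$ and $60$, respectively. Giving one item to each agent is not weighted envy-freeable. Still, if $d\le30$, this allocation with all the money paid to agent~1 is MEF and WEF1. For $d=35$, that payment would make agent~2 envious. We can instead give both items to agent~1 and the money to agent~2, which is MEF and WEF1-T.
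\end{example}

\section{Two Impossibilities and their Implications}\label{sec:neg}
The first result shows that the guarantee for equal weights does not survive a small change in the weights. Two identical items are also used in \cite{AHK} to separate weighted envy-freeability from weak WEF1. Here we must also exclude allocations that are not weighted envy-freeable.

\begin{theorem}\label{thm:lb}
Let $x,y\ge 0$ with $x+y<2$. There are an instance with two agents and two identical items, and a budget $d$, such that no MEF outcome spending $d$ is WEF$(x,y)$ or weakly WEF1. The ratio of the weights can be arbitrarily close to~$1$.
\end{theorem}
\begin{proof}
Let $\eta>0$. The weights are proportional to $1+\eta$ and $1$. Each item is worth $1+\eta$ to agent~1 and $1$ to agent~2. Consider an MEF outcome that spends $d>\eta$.

Suppose each agent has one item, and put $\Delta=p_1/(1+\eta)-p_2$. Agent~1 is envious exactly when $\Delta<\eta$, and agent~2 exactly when $\Delta>\eta/(1+\eta)$. If $p_2>0$, then MEF gives $\Delta\ge\eta$. If $p_2=0$, then $\Delta=d/(1+\eta)$. In both cases $p_1>0$ and agent~2 envies agent~1, a contradiction.

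Hence some agent $j$ has both items. The other agent $i$ values an item at $1$ or more, and we have $p_i\le d$ and $w_j/w_i\le1+\eta$. So \eqref{eq:wef} for this pair implies
\begin{equation}\label{eq:lb}
(1+\eta)(d+y)\ge2-x.
\end{equation}
For $d=2\eta$ and small $\eta$, this fails for the given $(x,y)$, for $(1,0)$, and for $(0,1)$.
\end{proof}

The natural target is therefore WEF1-T. It would follow from \cite{AHK} if weighted envy-freeability and WEF1-T were always compatible, which that paper leaves open. A small case of its own construction for identical items shows that they are not.

\begin{proposition}\label{prop:three}
For every $n\ge3$, there is an instance with four identical items in which no weighted envy-freeable allocation is WEF1-T. For all large $d$, no MEF outcome $(X,p)$ spending $d$ has a WEF1-T allocation $X$.
\end{proposition}
\begin{proof}
Agents $1,2,3$ have weights in the ratio $3:4:5$ and value an item at $1,2,3$. Any further agents value it at $0$. Let $X$ be weighted envy-freeable, and put $m_i=|X_i|$. If $i$ values an item less than $j$ does, adding their two no-envy inequalities gives $m_i/w_i\le m_j/w_j$.

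If $m_2\ge2$, then $m_3\ge3$, which needs five items. So $m_2\le1$. This forces $m_1=0$, and the further agents get nothing either. Thus $m_3\ge3$. Since $1/3<2/5$, agent~1 still envies agent~3 after one transfer.

Now let $d>\max_i v_i(M)/w_i$. In an outcome spending $d$, some agent $j$ has $p_j/w_j\ge d$, and any unpaid agent envies her. Under MEF, therefore, everyone is paid and nobody is envied. So $X$ is weighted envy-freeable.
\end{proof}

A positive result must thus allow a full transfer and count the envious agent's money. We show next that these two concessions are enough.

\section{MEF Outcomes that are Weighted Envy-free up to One Transfer}\label{sec:main}

\begin{theorem}\label{thm:main}
For nonnegative additive valuations, any positive weights and any $d\ge0$, there is an outcome that spends exactly $d$ and is MEF and WEF1-T.
\end{theorem}

\begin{theorem}\label{thm:alg}
In the same setting with rational input, for any $\varepsilon>0$, an MEF and WEF$(1+\varepsilon,1)$ outcome spending exactly $d$ can be computed in time polynomial in the input size and $1/\varepsilon$. If $d$ and the values are integers and the weights are multiples of $1/W$, then an outcome as in Theorem~\ref{thm:main} can be computed in time polynomial in the input size, $V$ and $W$.
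\end{theorem}

For $d=0$, both statements follow from the WEF1 algorithm of \cite{CISZ}, so let $d>0$. Items that nobody values can be assigned arbitrarily at the end. If no other items exist, we set $p_i=w_id$. We therefore assume that $m\ge1$ and that $v^*(g)=\max_i v_i(g)$ is positive for every $g$.

\subsection{The algorithm}
Fix a step size $\gamma>1$. The algorithm maintains an allocation $X$, a price $q(g)>0$ for each item, a level $\mu_i>0$ for each agent, and a base level $\lambda>0$. We write $q(A)=\sum_{g\in A}q(g)$.

Agent $i$ is \emph{open} if $q(X_i)<w_i$, and \emph{full} otherwise. The tentative subsidies and their \emph{excess} over the budget are always given by
\[
p_i=\lambda\,(w_i-q(X_i))^+,\qquad E=\sum_{i\in N}p_i-d.
\]
So exactly the open agents are paid. The \emph{bid} of agent $i$ for item $g$ is $v_i(g)/\mu_i$, and the top bid is
\[
b(g)=\max_{i\in N}v_i(g)/\mu_i.
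\]
The algorithm also keeps a set of \emph{blocked} items, which only grows. Demand is defined as follows.
\begin{itemize}
\item A full agent \emph{demands} $g$ if her bid is at least $q(g)$.
\item An open agent \emph{demands} $g$ if her bid equals $b(g)$ and $g$ is not blocked.
\end{itemize}

Draw an arc $i\to j$ if $i$ demands an item of $X_j$. The \emph{depth} of an agent is her distance from the set of open agents. Let $S$ be the set of agents of finite depth. It contains the open agents, and no member of $S$ demands an item held outside $S$.

A \emph{chain} is a sequence $i_0,g_1,i_1,\dots,g_k,i_k$ with $k\ge1$, in which each $i_s$ has depth $s$ and each $g_s$ is held by $i_s$ and demanded by $i_{s-1}$. Agent $j$ \emph{can spare} $g\in X_j$ if $q(X_j\setminus\{g\})\ge w_j$.

\begin{algorithm}[ht]
\caption{Dividing the items and a budget $d>0$}\label{alg}
\begin{algorithmic}[1]
\STATE Give each item to an agent who values it most. No item is blocked.
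\STATE Set $\lambda$ and every $\mu_i$ to $\lambda_0=(d+\sum_g v^*(g))/w_{\min}$. Set $q(g)=v^*(g)/\lambda_0$.
\WHILE{$E>0$}
\STATE Block every item $g$ with $\lambda\,b(g)>E$.\label{line:block}
\IF{there is a chain in which $i_k$ can spare $g_k$}
\STATE \emph{Transfer step.} Take a shortest such chain. For $s=k,\dots,1$, move $g_s$ to $i_{s-1}$ if $i_s$ can spare it from her current bundle, and otherwise end the step.
\STATE If $g_1$ reached $i_0$ (a \emph{delivery}), set $q(g_1)=b(g_1)$.
\ELSE
\STATE \emph{Price step.} Multiply the prices of the items held in $S$ by $t$. Divide $\lambda$ and every $\mu_i$ with $i\in S$ by $t$. Here $t$ is the largest number in $(1,\gamma]$ that leaves $E\ge0$.
\ENDIF
\ENDWHILE
\STATE Return $(X,p)$.
\end{algorithmic}
\end{algorithm}

Initially every agent is open, and $E=\lambda_0-\sum_g v^*(g)-d\ge0$. After a price step with factor $t$, the excess is
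\begin{equation}\label{eq:Et}
\sum_{i\text{ open}}\bigl(w_i\lambda/t-\lambda q(X_i)\bigr)^+-d,
\end{equation}
in terms of the quantities before the step. This is continuous and nonincreasing in $t$, and positive at $t=1$. Hence $t$ is well defined, and a step with $t<\gamma$ leaves $E=0$.

Algorithm~\ref{alg} starts from an outcome with no envy that may cost too much. It saves money by lowering $\lambda$ and by delivering items to open agents. A delivery could save more than $E$, so that part of the budget would be left over. Blocking prevents this. The cost is that a blocked item can become underpriced from the viewpoint of an open agent. However, an item is blocked only when $E$ is small relative to it, and this limits how far $\lambda$ can still fall while that agent stays open.

\subsection{Analysis}
Lemmas~\ref{lem:inv}--\ref{lem:unblocked} also hold if line~\ref{line:block} is deleted. We use this in Section~\ref{sec:eff}.

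\begin{lemma}\label{lem:inv}
Prices never fall, levels never rise, full agents stay full, and open agents never lose items. Initially and after each iteration:
\begin{enumerate}
\item[(a)] $\mu_i\ge\lambda$ for all $i$, with equality if $i$ is open;
\item[(b)] $v_i(g)\ge\mu_iq(g)$ for all $i$ and $g\in X_i$;
\item[(c)] if $i$ is open and $g\in X_i$, then $q(g)=b(g)=v_i(g)/\lambda$;
\item[(d)] every nonempty $X_j$ contains an item $g$ with $q(X_j\setminus\{g\})\le\gamma w_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Properties (a)--(d) hold initially. We check the two kinds of step.

\emph{Price step.} Prices do not fall, so full agents stay full. Property (a) is preserved because $S$ contains all open agents. For $g\in X_i$, the product $\mu_iq(g)$ is unchanged, which gives (b). If an open agent holds $g$, then her bid and $q(g)$ both grow by the factor $t$, and no bid grows by more. This gives (c).

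For (d), only agents in $S$ are affected. An open agent has $q(X_j)<w_j$ before the step. A full agent $j\in S$ is the last agent of some chain. Since no transfer step was possible, she holds an item $g$ with $q(X_j\setminus\{g\})<w_j$. As $t\le\gamma$, property (d) holds after the step in both cases.

\emph{Transfer step.} The levels are unchanged. Only full agents give up items, and only items that they can spare, so they stay full. A full agent receives only an item that she demands, which gives (b) for her. In a delivery, the new price is $b(g_1)=v_{i_0}(g_1)/\lambda$. By (b) for the previous holder, this is at least the old price. It also gives (b) and (c) for $i_0$.

For (d), agent $i_k$ only loses an item, which preserves the property. Let $1\le s<k$. Because the chain is shortest, $q(X_{i_s}\setminus\{g_s\})<w_{i_s}$ before the step. If $i_s$ receives $g_{s+1}$ and passes on $g_s$, then (d) holds with $g=g_{s+1}$. If she receives $g_{s+1}$ and cannot spare $g_s$, it holds with $g=g_s$. If the open agent $i_0$ receives $g_1$, it holds with $g=g_1$.
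\end{proof}

\begin{lemma}\label{lem:time}
Throughout the run, $\lambda\ge d$. The algorithm stops after $O\bigl(n^2m\,(nm+\log_\gamma(\lambda_0/d))\bigr)$ iterations. For rational input and rational $\gamma$, its running time is polynomial in their size and in $1/(\gamma-1)$.
\end{lemma}
The proof is in the Appendix.

\begin{lemma}\label{lem:mef}
The output is MEF, and $v_i(X_i)+p_i\ge w_i\mu_i$ for every agent $i$.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:inv}. If $i$ is full, (b) gives $v_i(X_i)\ge\mu_iq(X_i)\ge w_i\mu_i$. If $i$ is open, (a) and (c) give $v_i(X_i)+p_i=w_i\lambda=w_i\mu_i$.

If $p_j>0$, then $j$ is open. By (a) and (c), every agent $i$ has
\[
v_i(X_j)+p_j\le\mu_iq(X_j)+\lambda\,(w_j-q(X_j))\le w_j\mu_i.
\]
So $i$ does not envy $j$.
\end{proof}

It remains to bound envy toward full agents. Define
\[
\rho_i(g)=\frac{v_i(g)}{\mu_i\,q(g)},
\]
the ratio of a bid to the price. Initially $\rho_i(g)\le1$. The ratio increases only in a price step in which $i\in S$ and $g$ is held outside $S$. It then grows by a factor of at most $\gamma$, and no member of $S$ demands $g$ just before the step. In particular:
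\begin{equation}\label{eq:full}
\text{if a step starts with $i$ full and raises $\rho_i(g)$, then it ends with $\rho_i(g)\le\gamma$.}
\end{equation}

\begin{lemma}\label{lem:unblocked}
As long as $g$ is not blocked, and at the moment when it is first blocked, $b(g)\le\gamma^nq(g)$.
\end{lemma}
\begin{proof}
Let $f$ be the current number of full agents. We show that $\rho_i(g)\le\gamma^f$ for full agents and $\rho_i(g)\le\gamma^{f+1}$ for open agents. This suffices, since $f+1\le n$ whenever an agent is open.

The bounds hold initially. Consider a step that raises $\rho_i(g)$ while $g$ is not blocked, and classify the agents as they were before the step. If $i$ is full, then $f\ge1$ and \eqref{eq:full} applies. Suppose $i$ is open. No open agent demands $g$, so the top bid comes from a full agent. Hence $\rho_i(g)\le\gamma^f$ before the step and $\rho_i(g)\le\gamma^{f+1}$ after it. Finally, whenever open agents become full, $f$ increases by at least one, so both bounds remain true.
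\end{proof}

The next lemma is the main step. It shows that the underpricing of an item is covered by adding one copy of that item to the bidder's bundle.

\begin{lemma}\label{lem:key}
Initially and after each iteration, for every agent $i$ and item $g$,
\begin{equation}\label{eq:key}
v_i(g)\ \le\ \gamma^{n+1}\,q(g)\left(\mu_i+\frac{v_i(g)}{w_i}\right).
\end{equation}
\end{lemma}
\begin{proof}
The inequality says that $\rho_i(g)\le\gamma^{n+1}\bigl(1+v_i(g)/(w_i\mu_i)\bigr)$. This holds initially, and its right side never decreases. So it suffices to check it after each price step that raises $\rho_i(g)$. If $i$ is full before that step, use \eqref{eq:full}. If $g$ is not blocked, use Lemma~\ref{lem:unblocked}.

Otherwise $g$ is blocked, and $i$ has been open from the start of the run until this step. Let $\lambda_1,E_1,b_1$ be the values of $\lambda,E,b(g)$ when $g$ was first blocked. Let $\lambda_2$ and $E_2>0$ be the values of $\lambda$ and $E$ just before the present step.

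By Lemma~\ref{lem:inv}, an open agent $h$ has $p_h=w_h\lambda-v_h(X_h)$, and her bundle only grows. A full agent has $p_h=0$ from then on. So no subsidy ever increases, and $p_i$ fell by at least $w_i(\lambda_1-\lambda_2)$ between the two moments. With the blocking rule, this gives
\[
w_i(\lambda_1-\lambda_2)\ \le\ E_1-E_2\ <\ E_1\ <\ \lambda_1b_1.
\]
Also $v_i(g)/\lambda_1\le b_1$, because $i$ had level $\lambda_1$ when $g$ was blocked. Therefore
\[
v_i(g)=\frac{v_i(g)}{\lambda_1}\,\lambda_2+\frac{\lambda_1-\lambda_2}{\lambda_1}\,v_i(g)
\ \le\ b_1\left(\lambda_2+\frac{v_i(g)}{w_i}\right).
\]
After the step we have $\lambda_2\le\gamma\mu_i$. We also have $b_1\le\gamma^nq(g)$, by Lemma~\ref{lem:unblocked} and because prices never fall. This proves \eqref{eq:key}.
\end{proof}

\begin{lemma}\label{lem:out}
Let $0<\varepsilon\le1$ and $\gamma=1+\varepsilon/((n+2)m)$. Then the output spends exactly $d$ and is WEF$(1+\varepsilon,1)$.
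\end{lemma}
\begin{proof}
A price step leaves $E\ge0$, and a transfer step without a delivery does not change $E$. A delivery of $g$ lowers $E$ by at most $\lambda b(g)$. This is at most $E$, because $g$ is not blocked. So $E\ge0$ throughout, and $E=0$ at the end.

Fix $i$ and $j$. If $j$ is open, she is not envied, by Lemma~\ref{lem:mef}. If $j$ is full, then $p_j=0$ and $X_j\ne\emptyset$. Take $g\in X_j$ as in Lemma~\ref{lem:inv}(d), and put $a=\hat v_i(X_j)$. Summing \eqref{eq:key} over $X_j\setminus\{g\}$ gives
\[
v_i(X_j)-a\ \le\ \gamma^{n+1}q(X_j\setminus\{g\})\Bigl(\mu_i+\frac a{w_i}\Bigr)\ \le\ \gamma^{n+2}w_j\Bigl(\mu_i+\frac a{w_i}\Bigr).
\]
Bernoulli's inequality gives $\gamma^{-(n+2)}\ge1-\varepsilon/m$. Moreover, $0\le v_i(X_j)-a\le ma$. Using Lemma~\ref{lem:mef}, we conclude that
\[
\frac{v_i(X_i)+p_i+a}{w_i}\ \ge\ \Bigl(1-\frac\varepsilon m\Bigr)\frac{v_i(X_j)-a}{w_j}\ \ge\ \frac{v_i(X_j)-(1+\varepsilon)a}{w_j}.\qedhere
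\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the algorithm for a sequence $\varepsilon\to0$. There are finitely many allocations, and the subsidy vectors lie in a compact set. So along a subsequence, $X$ is constant and the subsidies converge to some $p$. By Lemma~\ref{lem:out}, $(X,p)$ spends $d$ and is WEF$(1,1)$. If $p_j>0$, then $j$ is paid in all sufficiently late runs. She is not envied in those runs, and hence not in the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We may assume that $1/\varepsilon$ is an integer. The first statement then follows from Lemmas~\ref{lem:time}, \ref{lem:mef} and~\ref{lem:out}.

For the second, write $w_i=W_i/W$ and take $\varepsilon=1/(2W^2V)$. Let $R\neq\emptyset$ be the final set of open agents, and let $W_R=\sum_{h\in R}W_h\le W$. The subsidies $p_i=w_i\lambda-v_i(X_i)$ for $i\in R$ sum to $d$, so
\[
p_i=\frac{W_i}{W_R}\Bigl(d+\sum_{h\in R}v_h(X_h)\Bigr)-v_i(X_i)\qquad(i\in R).
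\]
Thus all subsidies are multiples of $1/W_R$. Multiply \eqref{eq:wef}, with $x=y=1$, by $Ww_iw_j$. Both sides become multiples of $1/W_R$. By Lemma~\ref{lem:out}, the right side exceeds the left by at most $\varepsilon W_iV<1/W$. Hence it does not exceed it at all.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Indivisible goods and a cake}
Replace the money by a cake $C=[0,1]$, on which each agent $i$ has a finite nonatomic measure $\nu_i$. Her value for a set of items $A$ and a measurable piece $D$ is $v_i(A)+\nu_i(D)$. Envy is defined by dividing these values by the weights, as before.

\begin{theorem}\label{thm:cake}
For nonnegative additive valuations and any positive weights, there are an allocation $X$ and a measurable partition $(C_1,\dots,C_n)$ of the cake such that no agent $j$ with $C_j\ne\emptyset$ is envied, and for all $i,j$ with $C_j=\emptyset$,
\[
\frac{v_i(X_i)+\nu_i(C_i)+\hat v_i(X_j)}{w_i}\ \ge\ \frac{v_i(X_j)-\hat v_i(X_j)}{w_j}.
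\]
\end{theorem}
\begin{proof}
We simulate money by cake, as in \cite{ALMS}. For each integer $k\ge1$, let $c_i^k=\nu_i(C)+1/k$. Apply Theorem~\ref{thm:main} to the valuations $v_i/c_i^k$ with $d=1$, and multiply agent $i$'s inequalities by $c_i^k$. This gives an outcome that is MEF and WEF1-T when $i$ values a unit of money at $c_i^k$. Take a limit as in the proof of Theorem~\ref{thm:main}. We obtain an outcome $(X,p)$ with $\sum_jp_j=1$ that is MEF and WEF1-T when $i$ values a unit of money at $\nu_i(C)$.

By the theorem of Dubins and Spanier~\cite{DS}, for any finitely many nonatomic finite measures and any positive shares summing to one, there is a measurable partition that splits every measure in those shares. Apply it to the positive $p_j$, and put $C_j=\emptyset$ when $p_j=0$. Then $\nu_i(C_j)=p_j\,\nu_i(C)$ for all $i,j$, and the claim follows.
\end{proof}

Money is a special case of cake. So by Theorem~\ref{thm:lb}, the transfer in Theorem~\ref{thm:cake} cannot be replaced by the removal of one item, although it can for equal weights \cite{BLL}.

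\subsection{Efficiency when some money may be left unspent}\label{sec:eff}
Blocking serves only to spend the budget exactly. Without it we obtain a stronger fairness guarantee, and efficiency as well.

\begin{theorem}\label{thm:eff}
For nonnegative additive valuations, any positive weights and any $d>0$, there is an MEF, WEF1 and fractionally Pareto efficient outcome that spends an amount in $[d-V,d]$. The statement is false if $V$ is replaced by $cV$ for a constant $c<1$, even without efficiency.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg} without line~\ref{line:block}. The last iteration is either a price step that leaves $E=0$, or a delivery that lowers a positive $E$ by at most $\lambda b(g_1)=v_{i_0}(g_1)\le V$. So the output spends an amount in $[d-V,d]$. It is MEF by Lemma~\ref{lem:mef}.

No item is blocked, so Lemma~\ref{lem:unblocked} gives $v_i(g)\le\gamma^n\mu_iq(g)$ for all $i$ and $g$. For full $j$, Lemma~\ref{lem:inv}(d) and Lemma~\ref{lem:mef} then yield
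\[
\frac{v_i(X_j)+p_j-\hat v_i(X_j)}{w_j}\ \le\ \gamma^{n+1}\,\frac{v_i(X_i)+p_i}{w_i}.
\]
The same inequality holds for open $j$, who is not envied.

Now let $\gamma\to1$. We have $d\le\lambda\le\mu_i\le\lambda_0$ and $q(g)\le b(g)\le V/d$. So along a subsequence, $X$ is constant and $p,q,\mu,\lambda$ converge. The limit outcome is MEF and WEF1, and it spends some $d'\in[d-V,d]$. In the limit, $v_i(g)\le\mu_iq(g)$, with equality for $g\in X_i$. Also $\mu_i\ge\lambda>0$, with $\mu_i=\lambda$ if $p_i>0$. Hence every fractional assignment $Y$, with subsidies $p'\ge0$ of total $d'$, satisfies
\[
\sum_{i\in N}\frac{v_i(Y_i)+p_i'}{\mu_i}\ \le\ q(M)+\frac{d'}\lambda\ =\ \sum_{i\in N}\frac{v_i(X_i)+p_i}{\mu_i}.
\]
This rules out a Pareto improvement.

For the last claim, take the instance of Theorem~\ref{thm:lb}, in which $V=1+\eta$. By \eqref{eq:lb} with $(x,y)=(1,0)$, no MEF and WEF1 outcome spends an amount strictly between $\eta$ and $1/(1+\eta)$. For small $\eta$, this interval is longer than $cV$.
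\end{proof}

\section{Conclusions}\label{sec:concl}
For additive goods and arbitrary entitlements, any budget can be paid to unenvied agents in such a way that one item transfer removes any remaining envy between two agents. Removing one item is not enough if the whole budget must be spent. It becomes enough if the value of one item may be held back.

Three questions remain. We do not know whether an exactly MEF and WEF1-T outcome spending $d$ can be computed in polynomial time. We also do not know whether the transfer can be replaced by the removal of two items, which Theorem~\ref{thm:lb} does not exclude. Finally, our price process is specific to goods, and we leave open the corresponding problem for chores.

\section*{Appendix}
\newtheorem*{lemtime}{Lemma~\ref{lem:time}}
\begin{lemtime}
Throughout the run, $\lambda\ge d$. The algorithm stops after $O\bigl(n^2m\,(nm+\log_\gamma(\lambda_0/d))\bigr)$ iterations. For rational input and rational $\gamma$, its running time is polynomial in their size and in $1/(\gamma-1)$.
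\end{lemtime}
\begin{proof}
Only price steps change $\lambda$. Initially and after each price step, we have $0\le E\le\lambda\sum_iw_i-d$, so $\lambda\ge d$. Every price step except possibly the last divides $\lambda$ by $\gamma$. Hence there are at most $1+\log_\gamma(\lambda_0/d)$ price steps.

Open agents never lose items, and full agents never become open. So each item is delivered to each agent at most once, and there are at most $nm$ deliveries.

Consider a run of consecutive transfer steps without a delivery. During it, the set of open agents and the quantities $q,\mu,\lambda,E$ are fixed. So all these steps use the same blocked set and the same demands. We show that there are at most $n^2m$ of them.

When $g_s$ moves from $i_s$ to $i_{s-1}$, every arc that this creates has the form $h\to i_{s-1}$, where $h$ demands $g_s$. Before the step, either $h=i_s$ or $h\to i_s$ was an arc. So $h$ had depth at least $s-1$, which was the depth of $i_{s-1}$. It follows that no depth decreases.

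Suppose an item $g$ moves to agent $i$ in a step that starts with $i$ at depth $a$. As just shown, every agent who demands $g$ has depth at least $a$, then and later. If $i$ later passes $g$ on, her depth at that time exceeds that of such an agent by one, so it is at least $a+1$. Thus the arrivals of $g$ at $i$ occur at strictly increasing finite depths, and there are at most $n$ of them. Each transfer step moves at least one item, so the run has at most $n^2m$ steps. This proves the bound on the number of iterations.

Each iteration needs a breadth-first search and polynomially many arithmetic operations. Before the last iteration, every level has the form $\lambda_0\gamma^{-k}$, and every price has the form $v_i(g)\gamma^k/\lambda_0$. In each case $k$ is an integer between $0$ and the number of price steps. So these numbers have polynomial size. A factor $t<\gamma$ is needed at most once. It is the root of \eqref{eq:Et}, which is piecewise linear in $1/t$ with at most $n$ breakpoints, and can therefore be computed in polynomial time.
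\end{proof}

\end{document}
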